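# Poisson Statistics and Product Eigenstates for Two Weakly Repelling Particles in a Chain at the Scale of the Localization Length

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider two particles with an on-site repulsion $U$ in an open chain with Gaussian site disorder. The length $L$ is a fixed multiple of the one-particle localization length $L_1$, and $L_1\to\infty$. The Gaussian matrix ensemble with a preferential basis places the onset of Wigner–Dyson statistics at $U\sim L_1^{-1/2}$. We prove that, for typical symmetric states in the lower half of the spectrum, this onset occurs at no negative power of $L_1$. If $0\le U\le L^{-\nu}$ for some $\nu>0$, the spacings of the negative levels have Poisson statistics, and all but a vanishing fraction of the product states of negative energy are asymptotically eigenstates. The result concerns the Anderson–Hubbard Hamiltonian itself. It does not cover fixed $U>0$, the upper half of the spectrum, or families of vanishing density such as the states at the band center.

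---

A single particle in a weakly disordered chain of length $L\approx L_1$ has one energy scale: its level spacing and its Thouless energy are both of order $1/L$. Its eigenfunctions fill the sample, but they are slowly modulated sine waves rather than random vectors. This regime is understood rigorously [1].

For two particles the level spacing is $\Delta_2\sim L^{-2}$. Shepelyansky [2] and Imry [3] estimated that a local interaction gives each product state a width $\Gamma\sim U^2/L_1$. They deduced a pair localization length $L_2$ with $L_2/L_1\sim\Gamma/\Delta_2\sim U^2L_1$. Weinmann and Pichard [4] turned this picture into a prediction for the level statistics at the scale $L_1$, using a Gaussian matrix with a preferential basis. Above $U_c\propto L_1^{-1/2}$, each eigenstate should mix about $U^2L_1$ product states, and Wigner–Dyson rigidity should extend over as many levels. They observed the corresponding regime in two dimensions but not in one, and attributed the difference to the small values of $L_1$ within reach.

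Later work disagrees about one dimension. Waintal, Weinmann and Pichard [5] found intermediate statistics at the band center and suggested a threshold $U\propto L_1^{-1/4}$. Ponomarev and Silvestrov [6] observed that the interaction matrix elements decay as the inverse of the momentum mismatch. They replaced the Hamiltonian by a power-law random band matrix and argued, following Levitov [7], that the expansion parameter is $U\ln L_1$. Numerical studies of $L_2$ reach different conclusions [8,9]. The rigorous localization theory for several particles [10,11] treats fixed disorder and does not resolve the scale $\Delta_2$ as $L_1\to\infty$.

We settle the question for polynomially weak repulsion in the lower half of the spectrum, in favor of the picture of Ref. [6]. On the sites $x=1,\dots,L-1$, let

$$(h\psi)(x)=-\psi(x-1)-\psi(x+1)+V_x\psi(x),\qquad \psi(0)=\psi(L)=0. \tag{1}$$

The $V_x$ are independent centered Gaussians of variance $\sigma^2/L$, so that $L_1\approx 8L/\sigma^2$. The eigenvalues of $h$ are $\epsilon_1<\epsilon_2<\cdots$, with normalized eigenvectors $\psi_A$. On symmetric two-particle states, let

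$$H=h\otimes1+1\otimes h+U\sum_x|xx\rangle\langle xx| .$$

We denote its eigenvalues by $E_1\le E_2\le\cdots$, an orthonormal eigenbasis by $\Psi_n$, and the normalized symmetrized products by $|AB\rangle$, $A\le B$.

**Theorem.** *Fix $\sigma,\nu>0$ and let $0\le U\le L^{-\nu}$. As $L\to\infty$, the following hold in probability.*

*(a) Typical product states of negative energy are asymptotically eigenstates:*

$$\frac1{L^2}\sum_{A\le B,\ \epsilon_A+\epsilon_B<0}\Big(1-\max_n|\langle\Psi_n|AB\rangle|^2\Big)\to0 .$$

*(b) For each $m\ge2$, the empirical distribution, over $n$ with $E_{n+m}<0$, of*

$$\frac{(E_{n+1}-E_n,\ \dots,\ E_{n+m}-E_{n+m-1})}{E_{n+m}-E_n}$$

*converges to the uniform distribution on the simplex, which is its law for a Poisson process.*

For $U=L^{-\nu}$ with small $\nu$, the golden rule predicts that $L^{1-2\nu}$ states are mixed, whereas the true number is typically one. By (b), spacings unfolded over a slowly growing number of levels have the limiting density $e^{-s}$. Multiplying by $(-1)^{x+y}$ gives the same statements for attraction in the upper half of the spectrum.

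The main difficulty is that $L^2/2$ levels depend on only $L$ random variables, so the matrix elements cannot be treated as independent. We reduce $H$ near a given energy to a matrix $F$ with $1/r$ decay. At each resolution, resampling a small part of the potential then supplies $F$ with an independent random diagonal. This localizes $F$ scale by scale and decouples it from the remaining states.

We write $\langle x\rangle=1+|x|$, and $[j]$ for the distance from $j$ to $2L\mathbb Z$. Scalar products are written $(f,g)$. A superscript $0$ refers to $V=0$; thus $\epsilon^0_p=-2\cos(\pi p/L)$, with eigenvector $e_p(x)=\sqrt{2/L}\sin(\pi px/L)$. We may assume $\nu\le1/4$, and we set

$$u=L^{-\nu},\qquad \delta=u^{1/4},\qquad M=\delta^{-1/20}.$$

An event is *overwhelming* if its complement has probability smaller than every power of $1/L$. We write $X\prec Y$ if $|X|\le L^{o(1)}Y$ on such an event, with a deterministic $o(1)$ uniform in all indices and energies. For positive operators this is meant in the sense of forms, and *comparable* means that $\prec$ holds both ways. Expectations are restricted to these events.

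We shall move the potential along paths each of whose points has the law of $V$, or a law comparable to it on an overwhelming event. All probabilistic inputs in Lemmas 1–4 survive changes of $V$ of size $L^{-10}$. By a union bound, these lemmas therefore hold along an entire path.

For Hermitian $X$, put

$$R_w(X)=(X^2+w^2)^{-1/2},\qquad \|X'\|_{X,w}=\|R_w(X)^{1/2}X'R_w(X)^{1/2}\|.$$

Operator monotonicity of the square root gives, for Hermitian $X'$ and $|x|,w\le W$,

$$R_w(X+X')\le(1+\|X'\|/w)R_w(X),\qquad R_w(X-x)\le 2(W/w)R_W(X). \tag{2}$$

Below, $\|X\|=O(L)$ and $w\ge L^{-2}$. Up to constant factors,

$$R_w(X)\asymp\sum_{y=2^nw\le L}\operatorname{Im}(X-iy)^{-1}. \tag{3}$$

If $\|X'\|_{X,w}\le1/2$, a Neumann series gives $\operatorname{Im}(X+X'-iy)^{-1}\le2R_w(X)$ for $y\ge w$. Applying (3), and then exchanging $X$ and $X+X'$, we obtain

$$\|X'\|_{X,w}\le L^{-c}\ \Longrightarrow\ R_w(X+X')\text{ and }R_w(X)\text{ are comparable}. \tag{4}$$

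We begin with one particle. Fix a small $a>0$. An index $A$ is in the *bulk* if $aL\le A\le(1-a)L$, and the other indices form two *edges*. An edge index is *shallow* if it would be in the bulk with $a/2$ in place of $a$, and *deep* otherwise. An operator $X$ is *tame* if $(e_p,Xe_q)\prec\langle p-q\rangle^{-1}$. Products of tame operators are tame. A potential $X$ is *admissible* if $(e_p,Xe_q)\prec1/L$. In particular $V$ is admissible, and $\|V\|\prec L^{-1/2}$.

**Lemma 1.** *For $A$ in the bulk and all $C,p$,*

$$\epsilon_A-\epsilon_A^0\prec L^{-1},\qquad |A-C|\prec L|\epsilon_A-\epsilon_C|,\qquad (e_p,\psi_A)\prec\langle p-A\rangle^{-1}. \tag{5}$$

*The two edge projections and $\langle t\rangle^{-5}e^{ith}$ are tame. If $V$ moves with an admissible velocity, their derivatives are tame, $\dot\epsilon_A\prec1/L$, and $\dot\psi_A$ obeys the last bound in (5).*

*Proof.* The first estimates are standard; compare [1]. Let $\epsilon=-2\cos k$, with $k$ bounded away from $0$ and $\pi$. In a frame rotating with the free motion, a transfer step is $1+V_xN_x$, with $N_x$ bounded and deterministic. Each step multiplies an even moment of the norm of a solution by $1+O(1/L)$, so all moments are bounded.

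A solution $\phi$ with bounded deterministic initial data is predictable. Burkholder's inequality and a net in $\epsilon$ give, simultaneously for all such $\epsilon$ and all $p$,

$$\|\phi\|_\infty\prec1,\qquad \sum_xV_x\phi(x)e^{i\pi px/L}\prec1. \tag{6}$$

The Prüfer phase increases at each step by $k+O(V_x^2)$ plus $V_x$ times a bounded predictable factor. It thus ends at $Lk+O_\prec(1)$, and the oscillation theorem gives the first bound in (5).

Transfer matrices have determinant one, so their inverses are also $\prec1$. Hence the solution with $\phi(0)=0$, $\phi(1)=1$ satisfies $L\prec\|\phi\|_2^2$ and $\|\partial_\epsilon\phi\|_\infty\prec L$. Orthogonality then forces gaps of at least $L^{-1-o(1)}$, which yields the second bound. The third follows from $(\epsilon_A-\epsilon_p^0)(e_p,\psi_A)=(e_p,V\psi_A)\prec1/L$. Since $a$ is arbitrary, (5) also holds for shallow indices.

Duhamel's formula to second order gives $(e_p,e^{ith}e_q)\prec\delta_{pq}+\langle t\rangle^2/L$, so smooth functions of $h$ are tame. An edge or deep-edge projection is such a function minus bounded multiples of the $\psi_C\psi_C^T$, over indices covered by (5). It is therefore tame.

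For an admissible velocity $X$, use $\dot\psi_A=\sum_{C\ne A}\psi_C(\psi_C,X\psi_A)/(\epsilon_A-\epsilon_C)$. Bulk and shallow $C$ have coefficients $\prec\langle A-C\rangle^{-1}$. The deep indices contribute a tame operator applied to $X\psi_A$, whose sine coefficients are $\prec1/L$. The other derivative bounds follow from this and Duhamel's formula. ∎

Next we construct a potential that moves the level $A$ and leaves the other bulk levels nearly fixed, except those near the mirror index $L-A$. It is a lattice version of the vector fields of Pöschel and Trubowitz [12].

**Lemma 2.** *For bulk $A\le(\frac12-a)L$ there is $Y_A=\sum_{|j-2A|\le aL}y_j\cos(\pi jx/L)$, with $y_j\prec\langle j-2A\rangle^{-1}$, such that for bulk $C$*

$$(Y_A,\psi_C^2)-\delta_{AC}\prec(\sqrt L+|A-C|)^{-1}+\langle L-A-C\rangle^{-1}. \tag{7}$$

*Proof.* Let $v=\psi_A$, and let $\tilde v$ solve the same difference equation with $\tilde v(0)=-1/v(1)$ and $\tilde v(1)=0$. Summation by parts and (6) show that $\tilde v=\sum_p\tilde v_p\cos(\pi px/L)$ with $\tilde v_p\prec\sqrt L/\langle p-A\rangle$.

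Put $Df(x)=f(x+1)-f(x-1)$ and $Y=-2D(v\tilde v)/\epsilon_A$. The sine coefficients of $v\tilde v$ are $\prec\langle j\rangle^{-1}+\langle j-2A\rangle^{-1}$, so the cosine coefficients of $Y$ are $\prec\langle j-2A\rangle^{-1}$. Also $\sum_x\psi_C^2\cos(\pi jx/L)\prec\langle j\rangle^{-1}+\langle j-[2C]\rangle^{-1}$. This proves (7) for $Y$ when $|A-C|>\sqrt L$. It also shows that truncating $Y$ to $|j-2A|\le aL$, which defines $Y_A$, changes the scalar product by $O_\prec(1/L)$.

Now let $|A-C|\le\sqrt L$ and $f=\psi_C$. The difference equation gives

$$D(v\tilde v)=\tfrac12(V-\epsilon_A)(\tilde vDv+vD\tilde v),\qquad D(f^2)=(V-\epsilon_C)fDf .$$

Since $2\sum f^2D(v\tilde v)=\sum[f^2D(v\tilde v)-v\tilde vD(f^2)]$, we get $(Y,f^2)=\Sigma/2+O_\prec(L^{-1/2})$, where

$$\Sigma=\sum_x\big[f\tilde v\,(fDv-vDf)+fv\,(fD\tilde v-\tilde vDf)\big].$$

Let $\mathsf w_x=f(x)v(x+1)-f(x+1)v(x)$, and define $\tilde{\mathsf w}_x$ likewise with $\tilde v$. Then $\mathsf w_x+\mathsf w_{x-1}=fDv-vDf$ and $\mathsf w_x-\mathsf w_{x-1}=(\epsilon_C-\epsilon_A)fv$. Thus $(\epsilon_C-\epsilon_A)\Sigma=2[\mathsf w\tilde{\mathsf w}]_0^{L-1}=0$. If $C=A$, then $\mathsf w=0$ and $\tilde{\mathsf w}=1$, so $\Sigma=2$. ∎

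We now derive the matrix model. Let $E$ lie in a compact interval $\mathcal I\subset(-4,0)$. Choose $\kappa$ small depending on $\mathcal I$, and then $a\ll\kappa^2$. Write

$$\mathcal H=L(H-E)=\omega+UQ^*Q,\qquad \omega_{AB}=L(\epsilon_A+\epsilon_B-E),\qquad (Q\Psi)(x)=\sqrt L\,\Psi(x,x).$$

Functions of $x$ are expanded in the orthonormal cosines $c_K\propto\cos(\pi Kx/L)$, $0\le K\le L$, on $\{0,\dots,L\}$ with half weight at the ends. Call $A$ *good* if

$$\epsilon_A^0\le E/2-\kappa\quad\text{and}\quad|\epsilon_A^0+2+jE|\ge(j+1)\kappa\quad(j=0,1,2,\dots). \tag{8}$$

Only finitely many $j$ matter.

The clean energy shell $\omega^0=0$ is a curve $(A,B(A))$. It runs from a point $(0,B_e)$, where one particle is at the band edge, to a point $(A_t,A_t)$, where the two have equal energies. We remove the *edge box* $\{A<aL,\ |B-B_e|\le aL\}$ and the *central box* $\{|A-A_t|,|B-A_t|\le aL\}$. Any other pair containing an edge index has $|\omega|\ge cL$.

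Fix $\ell=L^{o(1)}$, larger than $\log^{20}L$ and than ten times the bound on $L|\epsilon_A-\epsilon_A^0|$ in (5). A pair outside the boxes is *resonant* if $|\omega^0|\le\ell$. We split the pairs into three sets:

- $\mathcal S$ consists of the resonant pairs with good first index. We call them *sites* and write $i=(A_i,B_i)$. There are $O(\ell)$ sites for each $A$.
- $\mathcal B$ consists of the two boxes and the other resonant pairs.
- $\mathcal N$ consists of all remaining pairs. On it, $|\omega|\ge\ell/2$.

A bulk pair $\alpha$ has two total momenta $K_\alpha^\pm=[B\pm A]$. By (5), the column $Q_\alpha=Q|\alpha\rangle$ and its admissible derivatives satisfy

$$(c_K,Q_\alpha)\prec\langle K-K_\alpha^+\rangle^{-1}+\langle K-K^-_\alpha\rangle^{-1}. \tag{9}$$

On the shell, $-1<B'(A)\le0$ for $A<A_t$. We can thus define $\tau(B(A)\pm A)=A$ for $A\le A_t-aL/4$, and extend $\tau$ to $[0,L]$, increasing outward with unit slope. This function is bi-Lipschitz on each side of $B_e$. The kernel $\Xi(K,K')=\langle\tau(K)-\tau(K')\rangle^{-1}$ therefore dominates $c\langle K-K'\rangle^{-1}$, has row sums $\prec1$, and satisfies $\sum_{K''}\Xi(K,K'')\Xi(K'',K')\prec\Xi(K,K')$.

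The gradient of the clean energy does not vanish on the shell. Hence every bulk pair outside the central box satisfies

$$|\tau(K_\alpha^\pm)-A|\le C\langle\omega^0_\alpha\rangle. \tag{10}$$

For the momenta of the central box, and for $|K-B_e|\le5aL$, the value $\tau(K)$ is at distance at least $cL$ from every good index.

As in Ref. [13], we work on the doubly occupied sites. For $|z|\le1$, put

$$\Pi_{\mathcal N}(z)=Q_{\mathcal N}(\omega-z)^{-1}Q_{\mathcal N}^*,\qquad T=U(1+U\Pi_{\mathcal N})^{-1},$$

$$F(z)=\omega_{\mathcal S}+Q_{\mathcal S}^*TQ_{\mathcal S},\qquad r(z)=Q_{\mathcal B}^*TQ_{\mathcal S}.$$

Let $\mathcal H_\perp$ be the compression of $\mathcal H$ to $\mathcal B\cup\mathcal N$. Eliminating first $\mathcal N$ and then $\mathcal B$ gives

$$1_{\mathcal S}(\mathcal H-z)^{-1}1_{\mathcal S}=\big[F(z)-z-r(z)^T(\mathcal H_\perp-z)^{-1}r(z)\big]^{-1}. \tag{11}$$

We write $F=F(0)$ and $r=r(0)$.

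**Lemma 3.** *The following bounds hold, also for the derivatives in $z$ and in admissible directions:*

$$(c_K,TQ_i)\prec u\langle\tau(K)-A_i\rangle^{-1},\qquad (F(z)-\omega)_{ij}\prec u\langle A_i-A_j\rangle^{-1}. \tag{12}$$

*Proof.* By (10), $\langle\omega_\alpha\rangle^{-1}\prec\Xi(K_\alpha^+,K_\alpha^-)$ for bulk pairs outside the central box. Each value of $(K^+,K^-)$ occurs at most twice. Summing over these pairs and using (9) gives

$$\sum_\alpha\langle\omega_\alpha\rangle^{-1}|(c_K,Q_\alpha)(Q_\alpha,c_{K'})|\prec\Xi(K,K'). \tag{13}$$

The pairs of $\mathcal N$ containing an edge index form finitely many product sets, whose factors have tame projections $P,P'$. On them, $L(\omega-z)^{-1}$ is a smooth function of $\epsilon_A+\epsilon_B$. By Fourier transformation, their contribution to $\Pi_{\mathcal N}$ is a rapidly convergent integral of entrywise products, in position space, of $e^{ith}P$ and $e^{ith}P'$. For two tame operators, the $(K,K')$ entry of such a product is

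$$\prec\frac1L\sum_{p,q,\pm,\pm}\langle p-q\rangle^{-1}\big\langle[p\pm K]-[q\pm K']\big\rangle^{-1}\prec\langle K-K'\rangle^{-1}.$$

Thus $\Pi_{\mathcal N}\prec\Xi$ entrywise, and by Lemma 1 the same holds for its derivatives. The Neumann series gives $T\prec u\Xi$, and (12) follows from (9) and (10). ∎

The next lemma controls the states left out of $F$. Its second part is the only place where the sign of $U$ is used.

**Lemma 4.** *(i) On the pairs outside the central box, $\|Q\langle\omega\rangle^{-1/2}\|\prec1$.*

*(ii) On $\mathcal B\cup\mathcal N$, we have $\langle\omega\rangle+UQ^*Q\prec\langle\mathcal H_\perp\rangle$.*

*(iii) Let $d_i$ be the distance from $A_i$ to the indices that are not good. There are $\mu_i\ge1/d_i$ with $\sum_{i\in\mathcal S}\mu_i\prec1$, such that $\|\langle\omega\rangle^{-1/2}Q_{\mathcal B}^*f\|^2\prec\mu_i$ whenever $|(c_K,f)|\le\langle\tau(K)-A_i\rangle^{-1}$ for all $K$.*

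*Proof.* (i) Bulk pairs are covered by (13), and pairs with $|\omega|\ge cL$ by $\|Q\|\le\sqrt L$. For the edge box, define $k(\epsilon)$ by $-2\cos k=E-\epsilon$. We claim that

$$\Big\|\sum_{A<aL}b_A\psi_A(x)e^{\pm ik(\epsilon_A)x}\Big\|_2\le C\|b\|_2. \tag{14}$$

Write $h=-(2+\|V\|)\cos\vartheta$. Let $\chi(\vartheta)$ be a smooth even cutoff, equal to one on the lower edge and supported where $|dk/d\vartheta|\le1/2$. It suffices to bound the operator with kernel $[\chi^2e^{i(x-y)k(h)}]_{xy}$. Polynomials in $h$ of degree less than $|x-y|$ have no $(x,y)$ entry. By nonstationary phase, the Fourier coefficients in $\vartheta$ of order $n\ge|x-y|$ are $O(\langle n\rangle^{-3})$. The kernel is thus $O(\langle x-y\rangle^{-2})$, which proves (14).

Now write $B=\lfloor Lk(\epsilon_A)/\pi\rfloor+n$, so that $\langle n\rangle\prec\langle\omega_{AB}\rangle$. Expand $\psi_B$ in the modes $B+j$, with coefficients $\prec\langle j\rangle^{-1}$. The rounding produces a phase $e^{i\beta_Ax/L}$ with $|\beta_A|\le\pi$, which we expand in its power series. Apply (14) for each $n,j$, sum over $j$, and use Cauchy–Schwarz in $n$. This proves (i).

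(ii) We may assume $U>0$. For $\ell\le y\le L$, set $Z=E+iy/L$ and

$$\lambda_K=\big(Z^2-16\cos^2(\pi K/2L)\big)^{-1/2},\qquad\rho_K=|\lambda_K|\ge c,$$

regarded as diagonal operators in the basis $c_K$. Since $E<0$, we have $0\le\arg\lambda_K\le\pi/2$. We claim that $\Pi=Q(\omega-iy)^{-1}Q^*$ satisfies

$$|(f,(\Pi-\lambda)f)|\le o(1)(f,\rho f)+L^{o(1)}\|f\|^2. \tag{15}$$

For $V=0$, with $\hat f(K)=(\cos(\pi K\cdot/L),f)$,

$$(f,\Pi^0f)=\frac1{4L^2}\sum_{p,q\bmod 2L}\frac{|\hat f(p-q)-\hat f(p+q)|^2}{-4\cos\frac{\pi(p+q)}{2L}\cos\frac{\pi(p-q)}{2L}-Z}.$$

The two squares give Riemann sums equal to $\lambda_K(1+O(e^{-cy}))$. With the denominators replaced by their moduli, these sums are $O(\rho_K\log L)$. In the cross term, $\rho_{p+q}$ and $\rho_{p-q}$ can both be large only if both cosines have modulus near $|E|/4$, and then the denominator is bounded below. Cauchy–Schwarz therefore bounds the cross term by $C\log L\,\|\rho^{1/2}f\|\|f\|$. This proves (15) for $V=0$.

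For general $V$, take a smooth $\gamma\ge0$, positive at $\pm2$ and supported within $a^2$ of these points. Put

$$\Omega=\omega-iy-iL\big(\gamma(h)\otimes1+1\otimes\gamma(h)\big).$$

By (i), $\|\Pi-Q\Omega^{-1}Q^*\|\prec1$, and the same holds for $V=0$.

With the second particle in a fixed clean mode, $|\Omega^0|^{-1}$ has norm at most $1/y$, and its diagonal entries in position space are $O(L^{-1}\log L)$. A Gaussian series $\sum_x\xi_xB_x$ of Hermitian $d\times d$ matrices exceeds $t$ in norm with probability at most $2d\exp(-t^2/2\|\sum B_x^2\|)$ [14]. Hence, overwhelmingly,

$$\big\||\Omega^0|^{-1/2}(LV\otimes1)|\Omega^0|^{-1/2}\big\|\le y^{-1/2}\log^2L .$$

Up to $O(\|V\|^2)$, the difference $\gamma(h)-\gamma(h^0)$ is an integral of $e^{ish^0}Ve^{ith^0}$ against a finite measure. The last bound thus holds, up to a constant, with $\Omega-\Omega^0$ in place of $LV\otimes1$. Since $Q|\Omega^0|^{-1}Q^*\le C\rho\log L$, a Neumann series proves (15).

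By (i), (15) remains true for the operator $\Pi_\perp$ obtained by omitting $\mathcal S$. It follows that

$$\operatorname{Re}\,e^{-i\pi/4}(U^{-1}+\Pi_\perp)\ge\tfrac12(U^{-1}+\rho).$$

Thus $T_\perp=(U^{-1}+\Pi_\perp)^{-1}$ satisfies $\|T_\perp\|\le2U$ and $\|\rho^{1/2}T_\perp\rho^{1/2}\|\le2$. Since $\rho$ decreases with $y$, (3) and (15) also give $QR_y(\omega)Q^*\prec\rho$. With $G_0=(\omega-iy)^{-1}$, we have

$$(\mathcal H_\perp-iy)^{-1}=G_0-G_0Q^*T_\perp QG_0,\qquad Q(\mathcal H_\perp-iy)^{-1}Q^*=U^{-1}-U^{-2}T_\perp .$$

Summing imaginary parts as in (3) gives $R_\ell(\mathcal H_\perp)\prec R_\ell(\omega)$ and $UQR_\ell(\mathcal H_\perp)Q^*\prec1$. This is (ii).

(iii) By (9) and (10), the resonant pairs of $\mathcal B$ contribute $\prec1/d_i$. In each box, $\sum\langle\omega_\alpha\rangle^{-1}\prec L$. In the central box $(Q_\alpha,f)\prec1/L$, so it contributes $\prec1/L$.

For the edge box, let $P$ project on $|K-B_e|\le5aL$. Since $\|Pf\|^2\prec1/L$, part (i) handles $Pf$. Put $m_K=\sum_\alpha\langle\omega_\alpha\rangle^{-1}|(c_K,(1-P)Q_\alpha)|^2$, summed over this box. By Cauchy–Schwarz, $(1-P)f$ contributes $\prec\sum_Km_K\langle\tau(K)-A_i\rangle^{-1}$. It remains to show $\sum_Km_K\prec1$, for which $\|(1-P)Q_\alpha\|\prec L^{-1/2}$ suffices.

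The part of $\psi_A$ on the modes $p>2aL$ has $\ell^2$ norm $O(\|V\|)$. Cut $\psi_B$ smoothly to the modes $|p-B_e|\le3aL$. The remainder is a smooth function of $h^0$ applied to $V\psi_B$, so its supremum norm is $\prec1/L$. The product of the two main parts lies in the range of $P$, and the bound follows. ∎

To obtain independent randomness, write $V=V'\cos\theta+V''\sin\theta$, where $V',V''$ are independent copies of $V$. Primed versions of $F$, $\omega$ and $\psi$ refer to $V'$. Let $\zeta$ be the diagonal matrix with entries

$$\zeta_i=L\sin\theta\,\big(V'',\psi_{A_i}'^2+\psi_{B_i}'^2\big).$$

The path in $\theta$ has an admissible velocity, so Lemmas 1 and 3 give

$$\|\zeta\|\prec\theta,\qquad\|\omega_{\mathcal S}-\omega'_{\mathcal S}-\zeta\|\prec\theta^2,\qquad\|F-F'-\zeta\|\prec\theta^2+u\theta. \tag{16}$$

**Lemma 5.** *(i) Let $\mathcal C\subset\mathcal S$ depend only on $V'$. Suppose that its first indices are distinct, with at most $L^{1/2-c}$ of them in any interval of length $\sqrt L$. Given $V'$, the covariance of $\zeta_{\mathcal C}$ is at least $L^{-o(1)}\theta^2$.*

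*(ii) For $1/L\le w\le1$ and every interval $I$, we have $\#\{i:A_i\in I,\ |\omega_i|\le w\}\prec1+w|I|$.*

*Proof.* (i) Build the $Y_A$ from $V'$. Let $f_j=\psi_{A_j}'^2+\psi_{B_j}'^2$ and $J_{ij}=(Y_{A_i},f_j)$. Write $J=1+J_1+J_2$, where $J_1$ collects the terms $(Y_{A_i},\psi_{B_j}'^2)$ with $|L-A_i-B_j|\le aL$. By (7) and Schur's test, $\|J_1\|\prec1$ and $\|J_2\|\prec L^{-c}$.

A nonzero entry of $J_1$ requires $\epsilon^0_{A_j}\le\epsilon^0_{A_i}-|E|/2$. Thus $J_1$ is nilpotent of bounded order, and $\|J^{-1}\|\prec1$. The coefficient bounds in Lemma 2 now give

$$\|b\|^2\prec\sum_i\Big(Y_{A_i},\sum_jb_jf_j\Big)^2\prec L\Big\|\sum_jb_jf_j\Big\|^2.$$

The conditional variance of $\sum b_j\zeta_j$ is $\sigma^2\sin^2\theta$ times the right side.

(ii) Fix $m$ sites with distinct first indices, and let $p(w)$ be the probability that all of them have $|\omega_i|\le w$. For polynomially small $w$, choose $\theta=L^{-o(1)}w$ with $\|\zeta\|\le w/2$. Then (16) and (i) give $p(w^{3/2})\le L^{o(1)}w^{m/2}p(w)$, up to an error smaller than every power of $1/L$. Iterating from $w\in[L^{-c},L^{-2c/3}]$ yields $p(w)\le L^{cm+o(1)}w^m$. Since $c>0$ and $m$ are arbitrary, Markov's inequality proves (ii). ∎

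By (5) and (ii), part (i) applies to any set on which $|\omega_i'|\le L^{-c}$. Given a resolution $W$, we may then choose $\theta=L^{o(1)}W$ so that, on this set,

$$\zeta_i=\bar\zeta_i+W\xi_i, \tag{17}$$

where the $\xi_i$ are independent standard Gaussians, independent of $(V',\bar\zeta)$.

**Proposition 6.** *For $1/L\le W\le\delta^2$ there is, overwhelmingly, a diagonal matrix $g$ with $R_W(F)\le g$ and $\sum_{A_i\in I}g_i\prec|I|+1/W$ for all intervals $I$.*

*Proof.* For $W\ge\delta^2/M$, take $g=2R_W(\omega)$ and use (2), (12) and Lemma 5(ii). We assume the statement at some $W\ge M/L$ and prove it at $W/M$. Only a bounded number of steps is needed. Let $g$ be the matrix supplied for $V'$.

Cut the axis of first indices into blocks $\Lambda$ of length between $1/W$ and $3/W$. By averaging, each cut point $t$ can be chosen so that $\sum_{|A_i-t|\le3/W}g_i/\langle A_i-t\rangle\prec1$. By (12), the part of $g^{1/2}F'g^{1/2}$ joining two blocks $n\ge1$ steps apart has Hilbert–Schmidt norm $\prec u/n$. For adjacent blocks this uses $\langle A_i-A_j\rangle^2\ge\langle A_i-t\rangle\langle A_j-t\rangle$. Hence

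$$\|F'-\textstyle\bigoplus F'_\Lambda\|_{F',W}\prec u .$$

Let $\mathcal C=\{i:|\omega_i'|\le\delta\}$. Write $1_{\mathcal C^c}=1_{\mathcal C^c}\omega'^{-1}[F'-(F'-\omega')]$ and separate the spectral regions $|F'|\le\delta$ and $|F'|>\delta$. This gives

$$\|1_{\mathcal C^c}R_W(F')^{1/2}\|^2\prec\delta^{-1}+u^2\delta^{-2}W^{-1}\prec\delta/W. \tag{18}$$

Use (17) on $\mathcal C$, and set $\tilde F=\bigoplus\tilde F_\Lambda$ with $\tilde F_\Lambda=F'_\Lambda+\zeta1_{\mathcal C\cap\Lambda}$. Then (16) and (18) give

$$\|F-\tilde F\|_{F',W}+\|F-\textstyle\bigoplus F_\Lambda\|_{F',W}\prec\delta. \tag{19}$$

By (2) and (4), the operators $R_W$ of $F$, $F'$, $\tilde F$, $\bigoplus F_\Lambda$ and $\bigoplus F'_\Lambda$ are all comparable.

Call $i\in\mathcal C$ *active* if $Wg_i$ exceeds a threshold $L^{-o(1)}$. Each block has $\prec1$ active sites. By (18) and $R_W(F'_\Lambda)\prec g$, we can choose the threshold so that every unit vector with $\|F'_\Lambda\phi\|\le L^{o(1)}W$ has weight at least $1/2$ on the active sites. We take this last factor large enough to cover the perturbations in (16), plus $3W$.

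Given $(V',\bar\zeta)$, the blocks $\tilde F_\Lambda$ are independent. We recall the estimates of Wegner [15] and Minami [16]. If independent variables with density at most $\varrho$ are added to the diagonal entries $i,j$ of a real symmetric matrix, its resolvent satisfies

$$\mathbb E\operatorname{Im}G_{ii}\le\pi\varrho,\qquad \mathbb E\det(\operatorname{Im}G)_{\{i,j\}}\le(\pi\varrho)^2 .$$

If $\tilde F_\Lambda$ has $n$ eigenvalues in $[-w,w]$, with $w\le W$, then $\operatorname{Im}G(iw)$ compressed to the active sites has $n$ eigenvalues at least $1/(4w)$. Hence, conditionally,

$$\mathbb P(\tilde F_\Lambda\text{ has at least }n\text{ eigenvalues in }[-w,w])\prec(w/W)^n,\qquad n=1,2. \tag{20}$$

Let $d$ be the distance from $0$ to the spectrum of $\tilde F_\Lambda$, and let $w=W/M$. Then

$$R_w(\tilde F_\Lambda)\le Z_\Lambda R_W(\tilde F_\Lambda),\qquad Z_\Lambda=\Big(\frac{d^2+W^2}{d^2+w^2}\Big)^{1/2}\le M. \tag{21}$$

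By (20), the conditional mean of $Z_\Lambda$ is $\prec1$. By Bernstein's inequality, its sum over $n$ consecutive blocks is $\prec n+M$. Finally, (19), (2) and (4) give $R_w(F)\prec R_w(\tilde F)\prec\bigoplus Z_\Lambda g_\Lambda$. The sum of this diagonal matrix over $I$ is $\prec W^{-1}(W|I|+M)=|I|+1/w$. ∎

We return to the full Hamiltonian. We must exclude the possibility that the levels of $\mathcal H_\perp$ stay close to those of $F$. The relevant quantity is

$$\Phi(W)=\operatorname{Tr}R_W(F)\,m_W,\qquad m_W=r^*R_W(\mathcal H_\perp)r .$$

**Proposition 7.** *For $M/L\le W\le\delta^2$, we have $\mathbb E\,\Phi(W)\prec M^2u$.*

*Proof.* Lemmas 3 and 4 give $\Phi(W)\prec u^2/W^2$, which suffices for $W\ge\delta^2/M$. We pass from $W$ to $w=W/M$, using the blocks constructed above. By (19), $\Phi(w)\prec\sum_\Lambda\operatorname{Tr}R_w(F_\Lambda)m_w$.

Fix a block. Let $Y$ be the sum of the $Y_{A_i}$ over its active sites, built from $V'$. Consider

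$$V_{s,t}=V+(sY+t/2)/L,\qquad |s|,|t|\le L^{-o(1)}W .$$

Since $\|Y\|_\infty\prec1$, we can choose this range so that, given $V'$, the Gaussian densities of $V$ and $V_{s,t}$ overwhelmingly agree within a factor two. We may therefore average the term of this block over $s$ and $t$.

Let $P$ project on the sites of $\Lambda$ that share a first index with an active site. Since $|\Lambda|=o(L)$, Lemmas 1–3 give

$$\|F_\Lambda(V_{s,t})-F_\Lambda-sP-t\|\prec\delta W. \tag{22}$$

We shall show that

$$m_w(V_{s,t})\prec r^*R_w(\mathcal H_\perp+t)r+\Delta,\qquad\Delta\ge0,\quad\Delta_{ii}\prec W^2u^2\mu_i/w. \tag{23}$$

Granting this, average first over $s$. Only $\prec1$ eigenvalues of $F_\Lambda+sP+t$ enter $[-W,W]$, and there they move with speed at least $1/2$. As in (21), the average of $R_w(F_\Lambda+sP+t)$ is then $\prec R_W(F_\Lambda)$. Next, the average of $R_w(\mathcal H_\perp+t)$ over $t$ is $\prec R_W(\mathcal H_\perp)$. The term $\Delta$ contributes $\prec M^2u^2\sum_{i\in\Lambda}\mu_i$. Summing over blocks gives $\mathbb E\Phi(w)\prec\mathbb E\Phi(W)+M^2u^2$, as required.

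To prove (23), identify the spaces at different $s$ by transporting each bulk eigenvector and each of the two edge subspaces. The generator of this transport is

$$\Theta\psi_C=\sum_{C'}\frac{(\psi_{C'},Y\psi_C)}{L(\epsilon_C-\epsilon_{C'})}\psi_{C'},$$

where $C'=C$ and indices in the same edge as $C$ are omitted. It is antisymmetric, and $\|\Theta\|\prec1$ by Lemma 1. In this frame, $L\dot h$ is the block-diagonal part of $Y$.

This block-diagonal part is $\prec1$ on the active $A_i$ and within $aL$ of their mirrors $L-A_i$. By (7), it is $\prec W+L^{-1/2}$ on the other bulk indices. On each edge it is $\prec L^{-1/2}$. Indeed, that subspace lies, up to $O(\|V\|)$, in the $2aL$ extreme clean modes, between which $Y$ has no matrix elements.

By (8), the indices occurring in the boxes are at distance at least $c\kappa L$ from $A_i$ and $L-A_i$. A resonant pair containing $A_i$ belongs to $\mathcal S$. A resonant pair containing an index within $aL$ of $L-A_i$ has first energy $\epsilon^0_{A_i}+E+O(a)$. This energy is again good, because the margins in (8) grow with $j$. Therefore $\dot\omega$ is $\prec\delta$ on $\mathcal B$ and $\prec1$ on $\mathcal N$.

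For bulk or shallow $C,C'$, we have

$$(\psi_{C'},Y\psi_C)\prec\sum_{i,\pm}\big\langle[C\pm C']-2A_i\big\rangle^{-1}.$$

If $C$ occurs in a box, this is $\prec1/L$ for $|C-C'|\le aL$. The corresponding coefficients of $\Theta\psi_C$ then have total modulus $\prec1/L$. Terms with a deep index have energy denominators bounded below, and are treated with tame operators as in Lemma 1. Thus $\|\Theta\psi_C\|_2\prec L^{-1}$ for all indices in the boxes, and $\|\Theta\psi_C\|_\infty\prec L^{-3/2}$ for the bulk ones.

It follows that $\|\dot Q_\alpha\|\prec1/L$ in the boxes, and so

$$\|\dot Q_{\rm boxes}\langle\omega\rangle^{-1/2}\|^2\prec1/L. \tag{24}$$

Outside the boxes, (13) and $\|\Theta\|\prec1$ give $\|\dot Q\langle\omega\rangle^{-1/2}\|\prec1$.

Lemma 4 and the identity $1_{\mathcal N}=1_{\mathcal N}\omega^{-1}(\mathcal H_\perp-UQ^*Q)$ give, as in (18), $\|1_{\mathcal N}R_W(\mathcal H_\perp)^{1/2}\|^2\prec1+u/W$. Since $\dot{\mathcal H}_\perp=\dot\omega+U(\dot Q^*Q+Q^*\dot Q)$, Lemma 4(ii) now yields

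$$\|\dot{\mathcal H}_\perp\|_{\mathcal H_\perp,W}\prec1+(\delta+\sqrt u)/W\prec\delta/W .$$

We integrate in $s$, using (4) to compare norms as long as the accumulated change is below $\sqrt\delta$. The result is $\|\mathcal H_\perp(V_{s,t})-\mathcal H_\perp-t\|_{\mathcal H_\perp,W}\prec\delta$. Therefore

$$R_w(\mathcal H_\perp(V_{s,t}))\prec R_w(\mathcal H_\perp+t)\prec w^{-1}\langle\omega\rangle^{-1}.$$

Finally, column $i$ of $\langle\omega\rangle^{-1/2}(r(V_{s,t})-r)$ has squared norm $\prec W^2u^2\mu_i$. For the change of $TQ_i$ this follows from (12) and Lemma 4(iii). For the change of $Q_{\mathcal B}$ it follows from (9) and (24). This proves (23). ∎

Call $E$ *$W$-regular* if the bounds of Lemmas 1, 3, 4 and Proposition 6 hold there and $\Phi(W)\le\delta$. A fixed $E$ is $W$-regular with probability at least $1-\delta^2$.

Let $E$ be $W$-regular, and let $z=x+iw$ with $|x|\le W$ and $W/M^4\le w\le W$. By (2) and Lemmas 3 and 4, the bracket in (11) differs from $F-z$ by $O_\prec(M^8\delta)$ in the norm $\|\cdot\|_{F-x,w}$. Hence

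$$\|1_{\mathcal S}(\mathcal H-z)^{-1}1_{\mathcal S}-(F-z)^{-1}\|\le M^{-11}/w. \tag{25}$$

By (19), this holds overwhelmingly with $\tilde F$ in place of $F$.

We can now follow individual product states below the level spacing. Let $\mathcal D$ be the set of pairs whose clean energy lies in $\mathcal I$, at distance at least $\kappa$ from its ends, and which satisfy (8) at that energy with $2\kappa$ in place of $\kappa$. Such a pair belongs to $\mathcal S$ whenever $L|E-\epsilon_A-\epsilon_B|\le1$.

Call $\alpha\in\mathcal D$ *$W$-sharp* at the energy $e$ if there is a $W$-regular energy within $W/2L$ of $e$, and

$$L|e-\epsilon_A-\epsilon_B|\le\frac CM,\qquad\Big\langle\alpha\Big|\frac1{1+M^8L^2(H-e)^2/W^2}\Big|\alpha\Big\rangle\ge1-\frac CM. \tag{26}$$

The constant $C$ increases by one at each step below.

Any interval of length $W/2L$ contains the energies of only $\prec LW$ sharp pairs. To see this, use the regular energy of one of them. There, (25) gives $g_\alpha\ge c/W$ for all of them, and Proposition 6 applies.

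**Proposition 8.** *The expected number of pairs in $\mathcal D$ that are not $(M/L)$-sharp is $\prec L^2/M$.*

*Proof.* First let $\delta^2/M\le W\le\delta^2$. By (25) and $\|F-\omega\|\prec u$, a pair is sharp as soon as one energy within $W/2L$ of $\epsilon_A+\epsilon_B$ is regular. Integrating over $E$ and using Lemma 5(ii), the expected number of failures is $\prec\delta^2L^2$.

Next we pass from $MW$ to $W$. Put $w=W/M^3$. Let $N(E)$ count the pairs that are $MW$-sharp within $w/L$ of $E$ but are not $W$-sharp. We always have $N(E)\prec MLW$.

Suppose that $E$ is $W$-regular, and that the block $\tilde F_\Lambda$ containing such a pair $\alpha$ has at most one eigenvalue in $[-Mw,Mw]$. By (25) and (26), it has one such eigenvalue $\lambda$, with $|\lambda|\le2w$, carrying weight at least $1-C/M-3/M^2$ of $\alpha$. Applying (25) at $\lambda+iw/M$ shows that $\alpha$ is $W$-sharp, a contradiction.

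At a regular energy, every counted pair therefore lies in a block with two eigenvalues in $[-Mw,Mw]$. By (20), each block has probability $\prec M^{-4}$ of this. There are $O(LW)$ blocks. Each contains $\prec1$ counted pairs, because these satisfy $1/W\prec g_\alpha$. Thus

$$\mathbb EN(E)\prec LWM^{-4}+\delta^2MLW\prec Lw/M .$$

Each failure is counted on an interval of energies of length $2w/L$. Integrating over $E$ completes the step. ∎

*Proof of the theorem.* We first record an elementary fact. Take $N\to\infty$ points in an interval of length $O(N^{2/3})$ and displace them by independent standard Gaussians. Then the empirical distribution in (b) converges in probability to the uniform one, uniformly in the initial points.

Indeed, let $f$ be the sum of the $N$ Gaussian densities. Then $|f'|\le f\log N+1$, and the expected number of points landing where $f<N^{1/8}$ is $o(N)$. Condition on one point landing at $y$ with $f(y)\ge N^{1/8}$, and magnify by $f(y)$. The other points are independent, each has vanishing probability of lying in a bounded set, and their total intensity tends to Lebesgue measure. They therefore converge to a Poisson process, which gives convergence of the mean. Moving one point changes $O(m)$ tuples, so the variance is $O(1/N)$ by the Efron–Stein inequality.

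Now let $n=M^{1/20}$, and use the decomposition of $V$ with resolution $W=n/L$. From here on, sharp and regular refer to the scale $M/L$. Divide $\mathcal I$ into windows of length $2n^2/L^2$.

For a window with center $E$, let $\mathcal C$ be the set of pairs that are sharp for $V'$ at a chosen energy $E+x_\alpha/L$, with $|x_\alpha|\le(n^2-n^{3/2})/L$. By averaging, we can choose the offset of the windows so that the margins lose $o(L^2)$ pairs in expectation.

Discard the windows whose center is not regular for both $V'$ and $V$. Each holds $\prec M$ sharp pairs, so the expected loss is $\prec M\delta^2L^2$. Discard also the windows with $|\mathcal C|<n^{3/2}$, at a cost of $o(L^2)$ pairs.

In a remaining window, (25) and (26) give for each $\alpha\in\mathcal C$ a vector $\phi_\alpha$ with

$$\|\phi_\alpha-|\alpha\rangle\|\le CM^{-1/2},\qquad\|(F'-x_\alpha)\phi_\alpha\|\le M^{-3}/L .$$

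Proposition 6 at the scale $n^2/L$ then gives $|\mathcal C|\prec n^2$. Put $y_\alpha=x_\alpha+\zeta_\alpha$. Since $\zeta$ is diagonal, (16) gives $\|(F-y_\alpha)\phi_\alpha\|\prec n^{-9}/L$. Applying (25) at $y_\alpha+in^{-8}/L$, we find a level of $\mathcal H$ within $n^{-8}/L$ of $y_\alpha$. We mark this level.

By (17), the $y_\alpha$ are obtained from conditionally fixed points by independent Gaussian displacements of size $n/L$. Except with probability $\prec n^{-3}$, they are all separated by at least $n^{-6}/L$. The marked levels are then distinct, and their spacings agree with those of the $y_\alpha$ up to a factor $1+o(1)$. The elementary fact applies in each window. So the marked levels have the statistics in (b), and by Proposition 8 their number is $|\mathcal D|-o(L^2)$ in probability.

The interaction has rank $L-1$ and $\|V\|\to0$, so $H$ has $L^2/4+o(L^2)$ negative levels. By taking $\mathcal I$ large and $\kappa$ small, we make $|\mathcal D|/L^2$ arbitrarily close to $1/4$. The unmarked negative levels are then an arbitrarily small fraction, and each of them affects $O(m)$ tuples. This proves (b).

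For (a), call a level *crowded* if another lies within $2M^{-3}L^{-2}$ of it. By the separation of the marked levels, crowded levels are an arbitrarily small fraction of the negative ones. A pair that is sharp for $V$ has weight $1-O(1/M)$ within $M^{-3}L^{-2}$ of its energy. Either this interval contains a single level, or all its levels are crowded. By Bessel's inequality, the number of pairs of the second kind is at most twice the number of crowded negative levels. Together with Proposition 8, this proves (a). ∎

The theorem has a direct consequence for pair propagation. If $p=\max_n|\langle\Psi_n|AB\rangle|^2$, then $|\langle AB|e^{-itH}|AB\rangle|\ge2p-1$ for all $t$. Under the assumptions of the theorem, a typical pair of negative energy thus remains in its two initial orbitals at all times, up to a vanishing error. This holds in a chain of any fixed number of localization lengths, even when the golden rule predicts $L_2/L_1\to\infty$. It does not bound $L_2$ in the infinite chain, which may be governed by rare states. In particular, the proof leaves aside the band center, studied numerically in Ref. [5], and pairs of nearly equal energies. It also leaves aside the upper half of the spectrum, where a band of repulsively bound pairs obstructs Lemma 4(ii).

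To summarize, in one dimension the ratio $U^2L_1$ does not control the mixing of typical states of negative energy. For a repulsion bounded by any negative power of $L_1$, the product basis remains an approximate eigenbasis and the level spacings remain Poissonian. In this range of interactions and energies, increasing $L_1$ does not produce the Wigner–Dyson regime sought in Ref. [4].

---

[1] E. Kritchevski, B. Valkó and B. Virág, Commun. Math. Phys. **314**, 775 (2012).

[2] D. L. Shepelyansky, Phys. Rev. Lett. **73**, 2607 (1994).

[3] Y. Imry, Europhys. Lett. **30**, 405 (1995).

[4] D. Weinmann and J.-L. Pichard, Phys. Rev. Lett. **77**, 1556 (1996); cond-mat/9602004.

[5] X. Waintal, D. Weinmann and J.-L. Pichard, Eur. Phys. J. B **7**, 451 (1999).

[6] I. V. Ponomarev and P. G. Silvestrov, Phys. Rev. B **56**, 3742 (1997).

[7] L. S. Levitov, Phys. Rev. Lett. **64**, 547 (1990).

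[8] D. O. Krimer, R. Khomeriki and S. Flach, JETP Lett. **94**, 406 (2011); D. O. Krimer and S. Flach, arXiv:1407.0680.

[9] K. M. Frahm, Eur. Phys. J. B **89**, 115 (2016).

[10] V. Chulaevsky and Y. Suhov, arXiv:0705.0657.

[11] M. Aizenman and S. Warzel, Commun. Math. Phys. **290**, 903 (2009).

[12] J. Pöschel and E. Trubowitz, *Inverse Spectral Theory* (Academic Press, 1987).

[13] F. von Oppen, T. Wettig and J. Müller, Phys. Rev. Lett. **76**, 491 (1996).

[14] J. A. Tropp, Found. Comput. Math. **12**, 389 (2012).

[15] F. Wegner, Z. Phys. B **44**, 9 (1981).

[16] N. Minami, Commun. Math. Phys. **177**, 709 (1996).
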